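# Superpolynomial Separations Between Attention and Stable Recurrent Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Known unconditional separations between Transformers and recurrent models on retrieval rest on memory, so they vanish once the recurrent state is as large as the context. Modern recurrent architectures move in this direction: they keep a large state and access it through linear reads. We show that no polynomial state suffices for the nearest neighbor task, provided the model is *stable*: it tolerates noise in its reads, and one irrelevant key has little effect on them. Softmax attention is stable in this sense. Our bounds allow any depth and any rule for computing the state. For $N$ keys in dimension $d$ with inverse-polynomial margin, a stable model needs state dimension $N^{\Omega(\sqrt d)}$, although $O(N)$ suffices for exact-match recall. For margin $\gamma\ge1/\mathrm{polylog}\,N$, we give a distribution on which the optimal state dimension is $N^{\tilde\Theta(1/\sqrt\gamma)}$. We also show that, on every retrieval distribution with a margin, one layer of linear attention can replace a stable deep model at polynomial cost. The proofs use the fact that the KL divergence between two runs of a model is a low-rank kernel, whatever its depth.

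## 1 Introduction

Recurrent alternatives to Transformers, such as linear attention, RetNet, Mamba and DeltaNet [2–5], decouple the size of the state from the width of the residual stream. Enlarging the state is the standard remedy for poor recall, and measured recall capacity grows with it [6, 11]. Can a sufficiently large state replace attention?

Bhattamishra, Hahn, Blunsom and Kanade [1] showed that a small Transformer can perform nearest neighbor classification in context, whereas a recurrent model needs $\Omega(N)$ bits of state. They observed that the comparison may look unfair, since the Transformer keeps all $N$ input vectors. Their lower bound also uses only the special case in which the query equals a key. This leaves open whether memory is the whole explanation. A memory argument cannot decide this, because a state with $O(Nd)$ coordinates holds the entire context.

**Our Contributions.** We let the state be an arbitrary function of the context with values in $\mathbb R^D$. After seeing the query, the model makes adaptive, noisy linear reads of the state. Its *sensitivity* $\sigma$ is the total squared effect of the $N$ keys on the reads, in units of the noise, when the query is unrelated to the context. A softmax head has $\sigma=O(1)$. We informally call a model stable if $\sigma\ll N$.

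**(i) Nearest neighbors.** Under the norm and margin assumptions of [1], a model with $\sigma\le N^{1-\varepsilon}$ needs $D\ge N^{\Omega(\varepsilon\sqrt d)}$ (Corollary 5.1). This is superpolynomial whenever $d\to\infty$. Exact-match recall needs only $D=O(N)$.

**(ii) Large margins.** At margin $\gamma$, we determine the exponent of the optimal state size on our hard distribution, up to logarithmic factors in $1/\gamma$ (Corollary 5.2). Uniformly random binary keys with noisy queries also rule out every fixed polynomial (Theorem 6).

**(iii) Depth buys at most a polynomial.** For any retrieval distribution with constant margin, an accurate deep model yields an accurate one-layer linear attention model with $O(\sigma)$ heads and feature dimension $O(D^2)$. A polynomial simulation also holds for inverse-polynomial margins (Theorem 3).

**(iv) Lipschitz models.** On our main hard distribution, $t$ reads that are $\Lambda$-Lipschitz in the keys have sensitivity $O(t^2\Lambda^4)$, however they are chosen (Theorem 7). Narrow models with bounded gradients therefore satisfy our hypothesis automatically.

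**Our Techniques.** We compare a run on a context of irrelevant keys with a run in which one key is replaced by a match $x$. The KL divergence between them is a quadratic form. Its matrix depends on the query $q$, and its vector depends on $x$. It is thus a nonnegative kernel of rank at most $D^2$. Stability makes this kernel small on independent pairs, and accuracy makes it large on matching pairs. Fourier analysis shows that a low-rank kernel cannot do both.

### 1.1 Related Work

**Memory and time bounds.** Memory lower bounds for retrieval and attention appear in [1, 6–10]. Sanford, Hsu and Telgarsky [12] use communication complexity against deep kernel attention. These methods cannot give bounds beyond the size of the input. Alman and Yu [13] and Haverbeck et al. [14] rule out subquadratic algorithms under SETH. Our models may use far more memory and time than attention. Amsel, Yehudai and Bruna [15] use harmonic analysis and a nearest neighbor target to bound the rank of attention heads in one layer.

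**Data structures.** Cell-probe bounds for nearest neighbors [16, 17] become trivial once the number of probes exceeds the length of the query. Stronger bounds hold in restricted settings, including low-contention dynamic structures [17], lists of points [18] and pointer machines [19]. These settings do not allow dense linear reads. The quadratic embedding in Section 4.1 is the standard lifting from range searching; see [19].

**Borrowed ideas.** Comparing two runs follows the hybrid argument of Bennett et al. [20]. Our sensitivity is a version of average KL stability [21]. Our polynomial upper bounds use the amplification ideas of Valiant [22] and Alman, Chan and Williams [23]. Mixing of orthogonal pairs on the sphere also underlies the work of Klartag and Regev [24].

## 2 Definitions

Throughout, $N\ge400$. All maps are measurable, and states and read vectors are bounded. The size of this bound plays no role.

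**Retrieval tasks.** A task is a law $\nu$ on pairs $(q,x)$ of unit vectors in $\mathbb R^d$. We write $\mathbb E_\nu$ for expectation under $\nu$, and $\mathbb E_0$ for expectation under the product of its marginals.

A random *context* $C=((x_j,y_j))_{j\le N}$ has independent keys drawn from the second marginal and independent uniform labels $y_j\in\{\pm1\}$. Let $C^{j\leftarrow x}$ be $C$ with its $j$th key replaced by $x$.

To generate an instance, independently draw $C$, a uniform $J\in[N]$, and $(q,x)\sim\nu$. The model receives $C^{J\leftarrow x}$ followed by $q$. Its *accuracy* is the probability that it outputs $y_J$. The instance has *margin* $\gamma$ if $\langle q,x\rangle\ge\langle q,x_j\rangle+\gamma$ for all $j\ne J$. In that case $y_J$ is the label of the nearest neighbor, and we have a single-query instance of the task in [1].

**Linear-read models.** A model with state dimension $D$ maps the context to an arbitrary state $S(C)\in\mathbb R^D$. For $\ell=1,\dots,t$, it chooses $\phi_\ell\in\mathbb R^D$ as an arbitrary function of $q,z_1,\dots,z_{\ell-1}$, and receives
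$$z_\ell=\langle\phi_\ell,S(C)\rangle+\xi_\ell,$$
where the $\xi_\ell$ are independent standard Gaussians. Its answer is an arbitrary function of $q$ and the *transcript* $(z_1,\dots,z_t)$. The model sets the precision of each read by scaling $\phi_\ell$.

To see why this covers the architectures in [2–5], consider $L$ layers of the form
$$s_i=A(h_i)s_{i-1}+B(h_i),\qquad o_i=R(h_i)s_i\in\mathbb R^w,$$
joined by arbitrary token-wise maps. Here $h_i$ is the layer's input at token $i$, and $A,B,R$ are arbitrary. Let $S(C)$ concatenate all states and convolution buffers at the end of the context. By induction, every later state is an affine function of $S(C)$, with coefficients determined by $q$ and the earlier outputs. Each coordinate of $o_i$ is therefore a known offset plus one read. Processing the query takes $O(Lw)$ reads, as does each subsequent chain-of-thought token.

**Sensitivity.** Draw $q$, $C$ and a fresh key $x$ *independently*, and let $\phi_1,\dots,\phi_t$ be the vectors chosen in the run on $(C,q)$. Define
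$$\sigma=\sum_{j=1}^N\mathbb E\sum_{\ell=1}^t\big\langle\phi_\ell,\;S(C^{j\leftarrow x})-S(C)\big\rangle^2 .$$
For example, if the state is a sum of per-token terms, a fixed read contributes twice its variance over the keys, averaged over the labels.

The corresponding quantity for attention is bounded at every temperature.

**Proposition 1.** *Let $o(C,q)=\sum_ja_jy_j$, where $a=\operatorname{softmax}((\beta\langle q,x_j\rangle)_j)$. For every task and every $\beta$,*
$$\sum_j\mathbb E\big(o(C^{j\leftarrow x},q)-o(C,q)\big)^2\le8 .$$
*If $\beta=\gamma^{-1}\ln(100N)$, the sign of $10\,o+\xi$ is correct with probability at least $0.99$ on every instance of margin $\gamma$.*

*Proof.* Let $o_{-j}$ be the output with pair $j$ removed. Then $|o-o_{-j}|=a_j|y_j-o_{-j}|\le2a_j$. The $j$th summand is twice the expected variance of $o$ over $x_j$, so it is at most $8\,\mathbb Ea_j^2$. Now use $\sum_ja_j^2\le1$. Under the margin condition, the nearest neighbor has weight at least $0.99$, so $y_Jo\ge0.98$. ∎

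The next construction supplies our upper bounds for specific tasks.

**Proposition 2.** *Suppose $p(q,x)=\langle u(q),v(x)\rangle$, with features in $\mathbb R^D$, satisfies $\nu(p\ge1)\ge0.99$ and $\mathbb E_0p^2\le1/(50N)$. Then one linear attention layer with state dimension $D$ and one read has accuracy at least $0.96$ and sensitivity at most $4$.*

*Proof.* Take $S=\sum_jy_jv(x_j)$ and $\phi=10u(q)$, and output the sign of the read. The read is $10y_Jp(q,x)$ plus a term with second moment at most $100N\,\mathbb E_0p^2+1\le3$. That term reaches absolute value $10$ with probability at most $0.03$. Finally, $\sigma\le200N\,\mathbb E_0p^2\le4$. ∎

**Associative recall.** Let $q=x$ be uniform in a vocabulary whose size is a multiple of $100N$. Split the vocabulary into $100N$ equal buckets, and let $p$ indicate that $q$ and $x$ share a bucket. Proposition 2 solves this task stably with $D=100N$.

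## 3 From Deep Models to Kernels

Fix a model. Let $M_C(q)=\mathbb E\sum_\ell\phi_\ell\phi_\ell^\top$, where the expectation is over the noise in the run on $(C,q)$. Define
$$\Delta_{C,j}(x)=S(C^{j\leftarrow x})-S(C),\qquad G_{C,j}(q,x)=\Delta_{C,j}(x)^\top M_C(q)\,\Delta_{C,j}(x).$$
For fixed $C$ and $j$, this is a nonnegative kernel with feature dimension $D^2$. By definition,
$$\mathbb E_{C,J}\,\mathbb E_0\,G_{C,J}=\sigma/N.\tag{1}$$

**Lemma 1.** *For every fixed pair $(q,x)$,*
$$\Pr\big[\text{the answer on }(C^{J\leftarrow x},q)\text{ is }y_J\big]\le\frac12+\frac1{2\sqrt N}+\mathbb E_{C,J}\min\Big\{1,\tfrac12\sqrt{G_{C,J}(q,x)}\Big\}.$$

*Proof.* Let $P_C$ be the law of the transcript on $(C,q)$. Given the same earlier reads, runs on $C$ and $C'$ choose the same $\phi_\ell$. Their next reads are unit-variance Gaussians whose means differ by $\langle\phi_\ell,S(C')-S(C)\rangle$. The chain rule gives
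$$\mathrm{KL}(P_C\,\|\,P_{C'})=\tfrac12\,\mathbb E_{P_C}\sum_\ell\langle\phi_\ell,S(C')-S(C)\rangle^2.\tag{2}$$
For $C'=C^{J\leftarrow x}$, this equals $G_{C,J}(q,x)/2$. By Pinsker's inequality, the total variation distance between the runs is at most $\min\{1,\frac12\sqrt{G_{C,J}(q,x)}\}$.

The run on $C$ is independent of $J$. Its answer therefore equals $y_J$ with probability at most
$$\frac12+\frac{\mathbb E|\sum_jy_j|}{2N}\le\frac12+\frac1{2\sqrt N}.\qquad∎$$

### 3.1 One Layer Suffices

In a *one-layer linear attention model*, each head averages the pairs $(x_j,y_j)$ with weights proportional to a nonnegative kernel $\langle u(q),v(x_j,j)\rangle$. The answer is a function of $q$ and these averages. With $H$ heads and feature dimension $F$, the state has dimension $HF(d+2)$.

**Theorem 3.** *Let $\delta\in(0,1/11)$ and $n=\lceil6\ln(1/\delta)\rceil$. Suppose a task has margin $\gamma$ with probability at least $1-\delta$, and a linear-read model with parameters $D,\sigma$ has accuracy at least $1-\delta$. For every integer $r\ge1$, some one-layer linear attention model has accuracy at least $1-11\delta$, feature dimension $(nD^2)^r$, and at most $\lceil9n\sigma\delta^{-1}(5/\gamma)^{1/r}\rceil$ heads.*

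*Proof.* Call $(q,x)$ good if the model's conditional error is at most $1/8$. Good pairs have $\nu$-measure at least $1-8\delta$. For a good pair, the last term in Lemma 1 is at least $3/8-1/40>1/3$. Hence $G_{C,J}(q,x)\ge1/9$ with probability at least $1/6$ over $(C,J)$.

Draw $n$ independent copies $(C_i,J_i)$, and put $\kappa=9\sum_iG_{C_i,J_i}$. On average over these draws,
$$\nu(\kappa<1)\le8\delta+(5/6)^n\le9\delta,\qquad \mathbb E_0\kappa=9n\sigma/N.$$

Let $\eta=(\gamma/5)^{1/r}$ and $H=\lceil9n\sigma/(\delta\eta)\rceil$. Partition the positions into at most $H$ groups of size at most $\lceil N/H\rceil$. Give each group a head with kernel $\kappa^r$ on that group and zero elsewhere. Among heads with nonzero total weight, select the one whose average key has the largest inner product with $q$. Output the sign of its average label.

The group containing the match has at most $N/H$ other keys, all independent of $q$. By Markov's inequality, their total $\kappa$-weight exceeds $\eta$ with probability at most $\delta$. Thus, with probability at least $1-11\delta$, the margin holds and the match receives at least a $1-\eta^r=1-\gamma/5$ share of its head's weight.

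That head then has the correct label sign, since $\gamma\le2$, and score at least $\langle q,x\rangle-2\gamma/5$. Every other head has score at most $\langle q,x\rangle-\gamma$. So the answer is correct. Fix the $n$ draws by averaging. ∎

For $\gamma\ge N^{-c}$, taking $r=\lceil c/\varepsilon\rceil$ gives $O(\sigma N^\varepsilon)$ heads and feature dimension polynomial in $D$.

### 3.2 A General Lower Bound

Let $K\ge1$ and $0<\alpha\le1$. Call a task **$(K,\alpha)$-mixing** if every nonnegative kernel $G(q,x)=\langle U(q),V(x)\rangle$ with bounded finite-dimensional features satisfies
$$\mathbb E_\nu G\le K\,(\mathbb E_0G)^{1-\alpha}\,W^\alpha,\qquad W=\sup_q\|U(q)\|\cdot\sup_x\|V(x)\|.$$

**Theorem 4.** *On a $(K,\alpha)$-mixing task, every linear-read model with accuracy at least $2/3$ satisfies*
$$D\ge\frac1{2500}\Big(\frac N{25K\sigma}\Big)^{1/\alpha}.$$

*Proof.* Fix $C$ and $j$, omit these subscripts, and let $g=\mathbb E_0G$. We first change coordinates so that the dimension controls the norms. Put
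$$\Sigma=\mathbb E_x\Delta(x)\Delta(x)^\top,\qquad A(q)=\Sigma^{1/2}M(q)\Sigma^{1/2},\qquad b(x)=\Sigma^{-1/2}\Delta(x),$$
with the inverse taken on the range of $\Sigma$. Almost surely $\Delta(x)$ lies in this range, so $G=\langle A,bb^\top\rangle$ in the Frobenius inner product. Moreover, $\mathbb E\operatorname{tr}A=g$ and $\mathbb E\|b\|^2\le D$.

Now truncate:
$$U=A\,\mathbf 1[\operatorname{tr}A\le50g],\qquad V=bb^\top\mathbf 1[\|b\|^2\le50D],\qquad G'=\langle U,V\rangle.$$
Then $G'\ge0$ and $\mathbb E_0G'\le g$. Since $A$ is positive semidefinite, $\|A\|_F\le\operatorname{tr}A$, and so $W\le2500gD$. Mixing gives $\mathbb E_\nu G'\le Kg(2500D)^\alpha$.

Each truncation depends on only one of $q$ and $x$. Markov's inequality on the marginals therefore gives $\nu(G'\ne G)\le1/25$. Average Lemma 1 over $\nu$, and apply Jensen's inequality and (1):
$$\frac23\le\frac12+\frac1{40}+\frac1{25}+\frac12\sqrt{K(2500D)^\alpha\,\frac\sigma N}.$$
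The square root must be at least $1/5$. Rearranging proves the claim. ∎

**Discussion.** Neither the depth nor the number of reads appears in the bound, except through $\sigma$. The state could even be built by a Transformer. The obstruction lies in how it is read.

## 4 Lower Bounds for Nearest Neighbors

### 4.1 Orthogonal Pairs

**Task Description.** Fix integers $k\ge8$ and $m\ge1$. For $a=(a_1,\dots,a_m)\in(\mathbb S^{k-1})^m$, define the unit vector
$$E(a)=m^{-1/2}(a_1\otimes a_1,\dots,a_m\otimes a_m)\in\mathbb R^{mk^2}.$$
In the task $\nu_{k,m}$, the $(a_i,b_i)$ are independent, uniformly random orthonormal pairs. The query is $q=-E(a)$ and the key is $x=E(b)$, padded with zeros if necessary. For any $a$ and $b$,
$$\langle q,x\rangle=-\frac1m\sum_i\langle a_i,b_i\rangle^2\le0,$$
and a matching pair attains $0$.

For independent $a_i,b_i$, the density of $\langle a_i,b_i\rangle$ is at most $\sqrt{k/2\pi}$. Consequently,
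$$\Pr\nolimits_0[\langle q,x\rangle>-\gamma]\le e^{m/2}\,\mathbb E_0\exp\Big(-\sum_i\frac{\langle a_i,b_i\rangle^2}{2\gamma}\Big)\le(ek\gamma)^{m/2}.\tag{3}$$
The right side equals $1/(100N)$ at
$$\gamma_{k,m}=\frac{(100N)^{-2/m}}{ek}.$$
So an instance has margin $\gamma_{k,m}$ with probability at least $0.99$.

**Lemma 2.** *The task $\nu_{k,m}$ is $(k^{m/2},\,8/k)$-mixing.*

The proof, in Appendix A, expresses conditioning on orthogonality as a Fourier integral. Together with Theorem 4, it gives our main result.

**Theorem 5.** *Every linear-read model with accuracy at least $2/3$ and sensitivity $\sigma$ on $\nu_{k,m}$ has*
$$D\ge\frac1{2500}\Big(\frac N{25\,\sigma\,k^{m/2}}\Big)^{k/8}.$$

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$. For large $N$ and $64\le d\le N^\varepsilon$, there is a task in dimension $d$, with margin $N^{-3}$ with probability at least $0.99$, on which accuracy $2/3$ requires*

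- *$D\ge N^{\varepsilon\lfloor\sqrt d\rfloor/16}$ if $\sigma\le N^{1-\varepsilon}$;*
- *$D\ge2^{\lfloor\sqrt d\rfloor/8}/2500$ if $\sigma\le N/(50d^{1/4})$.*

*Proof.* Take $m=1$ and $k=\lfloor\sqrt d\rfloor$. For large $N$, we have $\gamma_{k,1}\ge N^{-3}$. The base in Theorem 5 is at least $N^{3\varepsilon/4}/25\ge2500N^{\varepsilon/2}$ in the first case, and at least $2$ in the second. ∎

At $d=\Theta(\log N)$, one attention head of logarithmic width solves the task, while $\sigma\le N^{1-\varepsilon}$ forces a state of dimension $N^{\Omega(\sqrt{\log N})}$. For large margins we can nearly determine the exponent.

**Corollary 5.2.** *Let $1/\mathrm{polylog}\,N\le\gamma\le10^{-3}$ and let $N$ be large. There is a task in dimension $O(\gamma^{-1}\log N)$, with margin $\gamma$ with probability at least $0.99$, such that:*

1. *Accuracy $2/3$ with $\sigma\le\mathrm{polylog}\,N$ requires $D\ge N^{\Omega(\gamma^{-1/2}/\log(1/\gamma))}$.*
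2. *One layer achieves accuracy $0.96$ with $\sigma\le4$ and $D\le N^{O(\gamma^{-1/2}\log(1/\gamma))}$.*

*Proof.* Take $k=\lfloor(4e\gamma)^{-1/2}\rfloor\ge8$ and $m=\lceil2\ln(100N)/\ln(4k)\rceil$. Then $\gamma_{k,m}\ge1/(4ek^2)\ge\gamma$ and $d=mk^2=O(\gamma^{-1}\log N)$. Also,
$$k^{m/2}=2^{-m}(4k)^{m/2}\le200N\sqrt k\,2^{-m}.$$
The base in Theorem 5 is thus at least $2^m/(5000\sigma\sqrt k)$. Since $m=\Omega(\log N/\log\log N)$, this exceeds $2500\cdot2^{m/2}$ for large $N$. Hence $D\ge2^{mk/16}$, proving the first part.

For the second, let $T_r$ be the Chebyshev polynomial of degree $r$. Since $T_r(1+\gamma)\ge\frac12(1+\sqrt{2\gamma})^r$, we can choose $r=\Theta(\gamma^{-1/2}\log N)$ with $T_r(1+\gamma)\ge N$. Set
$$p(q,x)=\frac{T_r(1+\gamma+\langle q,x\rangle)}{T_r(1+\gamma)}.$$
This equals $1$ on matching pairs. Its absolute value is at most $1$ for scores in $[-1,0]$, and at most $1/N$ for scores in $[-1,-\gamma]$. By (3), $\mathbb E_0p^2\le1/(100N)+N^{-2}\le1/(50N)$. Expanding in monomials of $x$ gives feature dimension $\binom{d+r}r\le(e(1+d/r))^r$. Apply Proposition 2. ∎

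### 4.2 Noisy Copies of Random Keys

**Task Description.** In the task $\nu_\rho$, the key is uniform in $\{\pm1/\sqrt d\}^d$, where $d=\lceil64\rho^{-2}\ln N\rceil$. The query is obtained by flipping each sign independently with probability $(1-\rho)/2$. By Hoeffding's inequality, the match scores below $3\rho/4$ with probability at most $N^{-2}$. Each other key scores above $\rho/4$ with probability at most $N^{-2}$. So the margin is $\rho/2$ with probability at least $1-1/N$.

**Lemma 3.** *For $0<\alpha\le1/2$, the task $\nu_\rho$ is $(\exp(\rho^{2+2\alpha}d/\alpha),\,2\alpha)$-mixing.*

The proof is in Appendix B.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is $\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and large $N$. Write $\lambda=\ln(1/\rho)$. On $\nu_\rho$, accuracy $2/3$ with $\sigma\le N^{1-\varepsilon}$ requires*
$$D\ge N^{\varepsilon\lambda/(4\ln\lambda)}.$$
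*One layer achieves accuracy $0.96$ with $\sigma\le4$ and $D\le N^{O(\lambda)}$.*

*Proof.* Use Lemma 3 with $\alpha=(\ln\lambda)/\lambda$. Then $K\le N^{65/(\lambda\ln\lambda)}\le N^{\varepsilon/4}$ for small $\rho_0$. For large $N$, Theorem 4 gives $D\ge(N^{\varepsilon/2})^{1/(2\alpha)}$.

For the upper bound, take $r=\lceil\ln N\rceil$ and $p=(4\langle q,x\rangle/3\rho)^r$. The moment bound $\mathbb E_0\langle q,x\rangle^{2r}\le(r/d)^r$ gives $\mathbb E_0p^2\le18^{-r}\le1/(50N)$. There are at most $(ed/r)^r=N^{O(\lambda)}$ multilinear monomials of degree at most $r$. Apply Proposition 2. ∎

### 4.3 Lipschitz Models

Call a model *$\Lambda$-Lipschitz* if $S$ is continuously differentiable in the keys and
$$\|\nabla_{(x_1,\dots,x_N)}\langle\phi,S(C)\rangle\|\le\Lambda$$
for all keys in the unit ball, all labels, and every fixed read vector $\phi$ that the model can choose. The rules for choosing reads and answers may be discontinuous. For comparison, the head in Proposition 1 has $\nabla_{x_j}o=\beta a_j(y_j-o)q$, so it is $2\beta$-Lipschitz.

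**Theorem 7.** *For $\Lambda\ge1$, a $\Lambda$-Lipschitz model with $t$ reads has sensitivity at most $8t^2\Lambda^4$ on every $\nu_{k,m}$.*

The proof is in Appendix C.

**Corollary 7.1.** *For every $\varepsilon\in(0,1/2)$ and $c>0$, there is a task with $d=O(\log N)$, and constant margin with probability at least $0.99$, such that the following holds for large $N$. Every $\Lambda$-Lipschitz model with $\Lambda\ge1$, $t\Lambda^2\le N^{1/2-\varepsilon}$ and accuracy $2/3$ has $D\ge N^c$.*

*Proof.* Take $k=\max\{8,\lceil8c/\varepsilon\rceil\}$ and $m=\lfloor\varepsilon\ln N/\ln k\rfloor$. The margin $\gamma_{k,m}$ tends to a positive constant. By Theorem 7, the base in Theorem 5 is at least $N^{3\varepsilon/2}/200\ge2500N^\varepsilon$. Hence $D\ge N^{\varepsilon k/8}$. ∎

## 5 Discussion and Final Remarks

Memory bounds treat associative recall and nearest neighbors alike. Our results separate them. A linear-size state suffices for exact matches, but no polynomial state lets a stable linear-read model find nearest neighbors. Theorem 3 shows why changing the recurrence does not help: for retrieval, any stable update rule is within a polynomial of a single kernel.

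**Limitations.** We do not prove a superlinear bound without stability. Models that use their reads to $\Theta(\log N)$ bits of precision can have $\sigma\ge N$. Sensitivity is also a second moment, measured before any output normalization, so rare large changes count against it. The probabilistic polynomials of [23], which have degree $O(\gamma^{-1/3}\log N)$, suggest that the exponent in Corollary 5.2 is specific to stable models.

Removing the hypothesis would be a breakthrough in data structures. A structure with $D$ bits and $t$ bit probes is a linear-read model with $\sigma=O(Nt\log t)$, obtained by reading each bit scaled by $O(\sqrt{\log t})$. In polylogarithmic dimension, Corollary 5.1 already reaches $\sigma=N/\mathrm{polylog}\,N$. Extending it to $N\,\mathrm{polylog}\,N$ would rule out nearest neighbor search with polynomial space and polylogarithmically many probes. To our knowledge, this remains open.

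Finally, our bounds are asymptotic, and they do not cover hybrids in which the query passes through a global softmax layer.

## A Mixing of Orthogonal Pairs

*Proof of Lemma 2.* Regard $G=\langle U,V\rangle$ as a function of $(a,b)$. Generate independent $a_i,b_i$ as the directions of independent standard Gaussian vectors $\tilde a_i,\tilde b_i\in\mathbb R^k$. For $\omega\in\mathbb R^m$, define
$$u_i=\langle\tilde a_i,\tilde b_i\rangle/\sqrt k,\qquad \chi_G(\omega)=\mathbb E\big[G(a,b)\,e^{\mathrm i\langle\omega,u\rangle}\big].$$

**Decay.** Let $T_\theta$ be the operator with kernel $e^{\mathrm i\theta vw}$ on $L^2$ of the one-dimensional standard Gaussian measure. For independent standard Gaussians, $\mathbb Ee^{\mathrm i\theta vw}=(1+\theta^2)^{-1/2}$. Therefore
$$\|T_\theta\|^4\le\operatorname{tr}\big((T_\theta T_\theta^*)^2\big)=\mathbb Ee^{\mathrm i\theta(v-v')(w-w')}=(1+4\theta^2)^{-1/2}.$$
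The operator with kernel $e^{\mathrm i\langle\omega,u\rangle}$ is the tensor product of $k$ copies of each $T_{\omega_i/\sqrt k}$. Apply its norm bound to each feature coordinate and sum by Cauchy–Schwarz:
$$|\chi_G(\omega)|\le\|U\|_{L^2}\|V\|_{L^2}\prod_{i=1}^m(1+4\omega_i^2/k)^{-k/8}.\tag{4}$$
The right side is integrable because $k\ge8$.

**Inversion.** We claim that
$$\mathbb E_\nu G=\frac{\int\chi_G(\omega)\,d\omega}{\int\chi_1(\omega)\,d\omega},\tag{5}$$
whether or not $G$ is nonnegative.

First suppose $U$ and $V$ are continuous. Write $u_i=R_is_i$, where $s_i=\langle a_i,b_i\rangle$ and $R_i=\|\tilde a_i\|\|\tilde b_i\|/\sqrt k$. The $R_i$ are independent of $(a,b)$, and $\mathbb E[1/R_i]<\infty$. The density $f$ of $s_i$ is proportional to $(1-s^2)_+^{(k-3)/2}$.

We may write $b_i=s_ia_i+\sqrt{1-s_i^2}\,c_i$, where $(a_i,c_i)$ is a uniform orthonormal pair independent of $s_i$. Thus
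$$F(s)=\mathbb E[G\mid s]\prod_if(s_i),$$
extended by zero, is bounded and continuous, with $F(0)=f(0)^m\,\mathbb E_\nu G$. The function $\chi_G$ is the Fourier transform of the integrable function
$$u\longmapsto\mathbb E\,\frac{F(u_1/R_1,\dots,u_m/R_m)}{R_1\cdots R_m},$$
which is continuous by dominated convergence. Fourier inversion at $0$ shows that $\int\chi_G$ equals $\mathbb E_\nu G$ times a positive constant independent of $G$. This proves (5) for continuous features.

Both sides of (5) are bounded bilinear forms in $(U,V)\in L^2\times L^2$: the left by Cauchy–Schwarz, since the marginals of $\nu$ are uniform, and the right by (4). Density of continuous functions extends (5) to all bounded features.

**Conclusion.** If $G\ge0$, we also have $|\chi_G|\le\mathbb E_0G$. Taking a geometric mean with (4), with weight $\alpha=8/k$, gives
$$|\chi_G(\omega)|\le(\mathbb E_0G)^{1-\alpha}W^\alpha\prod_i(1+4\omega_i^2/k)^{-1}.$$
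The product integrates to $(\pi\sqrt k/2)^m$. Meanwhile,
$$\chi_1(\omega)=\prod_i(1+\omega_i^2/k)^{-k/2}\ge e^{-\|\omega\|^2/2},$$
so the denominator in (5) is at least $(2\pi)^{m/2}$. The ratio is at most $(\pi k/8)^{m/2}\le k^{m/2}$. ∎

## B Mixing of Noisy Copies

*Proof of Lemma 3.* Let $a,b\in\{\pm1\}^d$ be the signs of the query and key. Put $g=\mathbb E_0G\le W$, and assume $W>0$. For complex $z$, define
$$L_z(a,b)=\prod_i(1+za_ib_i),\qquad P(z)=\mathbb E_0[GL_z]=\sum_{T\subseteq[d]}z^{|T|}\langle\widehat U(T),\widehat V(T)\rangle.$$
Then $P(\rho)=\mathbb E_\nu G$. By Cauchy–Schwarz and Parseval, $|P(z)|\le W$ on $|z|=1$.

Now let $|z|=r=\rho^{1+\alpha}$. The inequality $1+v\le e^v$, applied to each $|1+za_ib_i|^2$, gives
$$|L_z|\le\exp\big(\operatorname{Re}(z)\langle a,b\rangle+r^2d/2\big).$$
Since $\mathbb E_0e^{v\langle a,b\rangle}\le e^{v^2d/2}$, we obtain $\|L_z\|_{1/\alpha}\le\exp(r^2d/\alpha)=K$. Hölder's inequality and $0\le G\le W$ then give
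$$|P(z)|\le\|G\|_{1/(1-\alpha)}\|L_z\|_{1/\alpha}\le KW(g/W)^{1-\alpha}.$$
Apply Hadamard's three-circles theorem to the radii $r<\rho<1$:
$$|P(\rho)|\le K^{1/(1+\alpha)}\,W\,(g/W)^{(1-\alpha)/(1+\alpha)}\le Kg^{1-2\alpha}W^{2\alpha}.\qquad∎$$

## C Lipschitz Models Are Stable

*Proof of Theorem 7.* Fix the query and labels. Let $\Psi(C)\in L^2(\mathbb R^t)$ be the square root of the density of $P_C$. We first show that resampling a key moves $\Psi$ little, and then convert this into a bound on the reads.

**The transcript moves little.** The inequality $\|\Psi(C)-\Psi(C')\|^2\le\mathrm{KL}(P_C\|P_{C'})$ and (2) show that $\Psi$ is Lipschitz. View it as a function on the product of $Nm$ spheres that parametrizes the keys. It is differentiable almost everywhere, and (2) gives, for each unit tangent direction $e$,
$$\|\partial_e\Psi\|^2\le\tfrac12\,\mathbb E_{P_C}\sum_\ell\langle\phi_\ell,\partial_eS\rangle^2.$$
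The embedding $E$ has derivative of norm at most $\sqrt2$. Summing over an orthonormal tangent basis therefore gives $\sum_e\|\partial_e\Psi\|^2\le t\Lambda^2$.

The Poincaré inequality on $(\mathbb S^{k-1})^m$ states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2/(k-1)$. Apply it to each key and each coordinate of $\Psi$ in an orthonormal basis:
$$\sum_j\mathbb E\|\Psi(C)-\Psi(C^{j\leftarrow x})\|^2\le\frac{2t\Lambda^2}{k-1}\le\frac{t\Lambda^2}3.\tag{6}$$

**The reads move little.** Let $C$ and $C'$ differ in one key. Define
$$h=\|\Psi(C)-\Psi(C')\|,\qquad F_\ell=\langle\phi_\ell,S(C')-S(C)\rangle.$$
Then $\sum_\ell F_\ell^2\le4t\Lambda^2$. Let $\Gamma$ and $\Gamma'$ be the expectations of this sum under $P_C$ and $P_{C'}$. By symmetry, assume $\Gamma'\ge\Gamma$.

Consider the statistic
$$Y=\sum_\ell F_\ell\big(z_\ell-\langle\phi_\ell,S(C)\rangle\big).$$
Each $F_\ell$ is determined by earlier reads. Under $P_C$, we have $Y=\sum F_\ell\xi_\ell$, with mean $0$ and second moment $\Gamma$. Under $P_{C'}$, we have $Y=\sum F_\ell^2+\sum F_\ell\xi_\ell$, with mean $\Gamma'$ and second moment at most $(8t\Lambda^2+2)\Gamma'$. Cauchy–Schwarz gives
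$$\Gamma'^2=\Big(\int Y\,\big(\Psi(C')^2-\Psi(C)^2\big)\Big)^2\le2h^2\big(\mathbb E_{P_C}Y^2+\mathbb E_{P_{C'}}Y^2\big)\le(16t\Lambda^2+6)\,h^2\,\Gamma'.$$
Hence $\max\{\Gamma,\Gamma'\}\le22t\Lambda^2h^2$. Sum over $j$, apply (6), and average over the query and labels to obtain $\sigma\le\frac{22}3t^2\Lambda^4\le8t^2\Lambda^4$. ∎
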